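# On the Direction of Time in Nonlinear Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoregression with independent noise can be rewritten as a linear autoregression in reversed time only if the noise is Gaussian. This asymmetry is used to infer the direction of time from data, but the conditions under which it survives in nonlinear autoregressions have not been determined. We determine them for scalar series whose noise has a bounded, smooth, positive density. A stationary nonlinear autoregression of order $p$ that also has additive independent noise backwards exists if and only if the noise is log-gamma, or log-F, or Gaussian with $p\ge 4$. For Gaussian noise we parameterize all such processes. Up to order three they are linear, and from order four on they form an infinite-dimensional family. They are exactly the Gaussian-noise autoregressions that can be predicted backwards as accurately as forwards. The Gaussian description extends to vector-valued series, where the critical order drops from four to two.

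## 1 INTRODUCTION

Methods that infer a direction from observational data need a class of models that fits in one direction and fails in the other. Time series are a natural test of this principle, because the true direction is known. The linear case has been studied at length. Weiss (1975) and Chan et al. (2006) examined when a linear process has the same law as its reversal. Peters et al. (2009) proved that a causal ARMA process with a non-vanishing autoregressive part has a backward ARMA representation only if its noise is Gaussian. Bauer et al. (2016) obtained results of this type for vector-valued series, and Pickup et al. (2014) used the asymmetry to tell whether a video is played backwards.

Many series call for a nonlinear predictor. A strictly stationary process $(X_t)_{t\in\mathbb Z}$ is an autoregression of order $p\geq 1$ if

$$X_t=f(X_{t-p},\dots,X_{t-1})+\varepsilon_t,\qquad \varepsilon_t \text{ independent of } (X_s)_{s<t}. \tag{1}$$

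We call it *nonlinear* if $f$ is not affine. We call it *bidirectional* if, for some measurable $g$, it also satisfies

$$X_t=g(X_{t+1},X_{t+2},\dots)+\tilde\varepsilon_t,\qquad \tilde\varepsilon_t \text{ independent of } (X_s)_{s>t}. \tag{2}$$

The direction of time is *identifiable* when the process is not bidirectional.

The closest results concern additive noise models for a cause and an effect. Hoyer et al. (2009) showed that with Gaussian noise any nonlinearity reveals the direction, and Zhang and Hyvärinen (2009) listed the exceptional pairs for general noise. Peters et al. (2014) reduced the multivariate problem to the bivariate one by conditioning. Peters et al. (2013) applied such models to time series whose temporal order is given. Applied to $(X_0,X_p)$ with the intermediate values held fixed, this theory restricts the noise and the dependence of $f$ on its oldest lag.

Two questions remain. First, these restrictions make no use of stationarity, so they do not tell us which exceptional pairs can occur in a process. Second, they say nothing about the other $p-1$ lags. With Gaussian noise, every $f$ that is affine in the oldest lag is left undecided, however nonlinear it is in the others.

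We find all combinations of noise law and order for which a nonlinear bidirectional process exists, and for Gaussian noise we find all the processes. The bivariate result suggests that Gaussian noise and a nonlinear $f$ should always produce an arrow of time. This is true for $p\le3$ and false for every $p\ge4$. The main step shows that Gaussian conditionals at the two ends of a window pass to every shorter window. The problem then reduces to two linear equations, which we solve. To our knowledge, neither the threshold nor the resulting family has been reported before.

## 2 IDENTIFIABILITY

In this section $X_t$ is real-valued. We express bidirectionality as an identity between densities and then study its solutions. The assumptions concern only the forward model.

**A1.** The process is strictly stationary and satisfies (1), where $f$ is continuous and depends on its first argument.

**A2.** The noise $\varepsilon_t$ has a bounded, positive, three times continuously differentiable density $q$.

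**Notation.** We write $x_{i:j}=(x_i,\dots,x_j)$. The density of $k$ consecutive values is $\pi_k$, with $\pi_0=1$. A window is written $(x,w,y)$, where $x$ is its oldest value, $y$ its newest, and $w$ the possibly empty block between them. The Gaussian density with mean $m$ and variance $V$ is $N(\cdot\,;m,V)$. Proofs are in the Appendix.

**Lemma 1** *Under A1 and A2, the densities $\pi_k$ can be chosen bounded, positive and continuous, and then for every $z\in\mathbb R^k$*

$$\int\pi_{k+1}(x,z)\,dx=\int\pi_{k+1}(z,y)\,dy=\pi_k(z). \tag{3}$$

*The process is bidirectional if and only if there are a continuous $g:\mathbb R^p\to\mathbb R$ and a positive continuous density $\tilde q$ such that, everywhere,*

$$\pi_{p+1}(x,w,y)=\pi_p(x,w)\,q\big(y-f(x,w)\big)=\pi_p(w,y)\,\tilde q\big(x-g(w,y)\big). \tag{4}$$

*Up to a shift, $g$ and $\tilde q$ are the function and the noise density in (2).*

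The next two definitions supply the objects that appear in the solutions.

**Definition 2** *A density is log-gamma if, up to a shift, it is proportional to $\exp(\alpha\lambda u-e^{\lambda u})$ with $\alpha>0$ and $\lambda\ne0$. It is log-F if, up to a shift, it is proportional to $e^{\alpha\lambda u}(1+e^{\lambda u})^{-\gamma}$ with $0<\alpha<\gamma$ and $\lambda\neq0$.*

The Gumbel law is log-gamma. The logistic and hyperbolic secant laws are log-F.

**Definition 3** *Lattice parameters of order $p$ consist of $\mu\in\mathbb R$, $V_0>0$, and continuous functions $\rho_k:\mathbb R^{k-1}\to(-1,1)$ for $k=1,\dots,p$, so that $\rho_1$ is a constant. Put $m_0=\tilde m_0=\mu$ and $\tilde V_0=V_0$, and define recursively*

$$\begin{aligned}
m_k(x,w)&=m+C\tilde V^{-1}(x-\tilde m), & V_k(x,w)&=V-C\tilde V^{-1}C^\top,\\
\tilde m_k(w,y)&=\tilde m+C^\top V^{-1}(y-m), & \tilde V_k(w,y)&=\tilde V-C^\top V^{-1}C.
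\end{aligned}\tag{5}$$

*Here $m,\tilde m,V,\tilde V$ are the functions with index $k-1$ evaluated at $w$, and $C=V^{1/2}\rho_k(w)\tilde V^{1/2}$.*

The transposes matter only in Section 4. For constant $\rho_k$, (5) is the Levinson–Durbin recursion in the form of Whittle (1963), and the $\rho_k$ are the partial autocorrelations (Barndorff-Nielsen & Schou, 1973). Letting them depend on the intermediate values gives a stationary vine process (Bladt & McNeil, 2022) without the simplifying assumption (Acar et al., 2012).

**Lemma 4** *Let $f,g:\mathbb R\to\mathbb R$ be continuous, with $f$ non-constant. Let $a,b$ be positive, continuous and integrable. Let $q,\tilde q$ be positive continuous densities, with $q\in C^3$. Suppose that*

$$a(x)\,q(y-f(x))=b(y)\,\tilde q(x-g(y))\quad\text{for all }x,y.$$

*Then $q$ and $\tilde q$ are both Gaussian, both log-gamma, or both log-F. The function $f$ is strictly monotone and real-analytic, and has the corresponding form in Table 1.*

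This is essentially the additive noise case of Theorem 8 of Zhang and Hyvärinen (2009). Our proof starts from the mixed derivative of the log-density, as theirs and that of Hoyer et al. (2009) do. We give it in full because we assume no smoothness of $f$, $g$ or $\tilde q$, and nothing about the zeros of derivatives.

**Lemma 5** *(i) Lattice parameters determine a unique stationary Markov process of order $p$, called a lattice process, such that for $0\le k\le p$*

$$\begin{aligned}\pi_{k+1}(z,y)&=\pi_k(z)\,N\big(y;m_k(z),V_k(z)\big),\\ \pi_{k+1}(x,z)&=\pi_k(z)\,N\big(x;\tilde m_k(z),\tilde V_k(z)\big).\end{aligned} \tag{6}$$

*The law determines the parameters: $X_0\sim N(\mu,V_0)$, and $\rho_k(w)$ is the correlation of $X_k$ and $X_0$ given $X_{1:k-1}=w$.*

*(ii) A stationary process satisfies (1) and (2), with continuous $f$ and non-degenerate Gaussian noise in both directions, if and only if it is a lattice process with $V_p$ and $\tilde V_p$ constant. With centered noises we then have $f=m_p$ and $g=\tilde m_p$, and $f$ is affine if and only if all $\rho_k$ are constant.*

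It remains to decide when both variances are constant. For a block $z$ of length $n$, where $1\le n\le p-1$, put

$$\ell(z)=-\log\big(1-\rho_{n+1}(z)^2\big).$$

**Theorem 6** *The bidirectional processes that satisfy A1 and have non-degenerate Gaussian noise $\varepsilon_t$ are exactly the lattice processes with $\rho_p\not\equiv0$ for which there are constants $c_1,c_2$ such that*

$$\sum_{1\le i\le j\le p-2}\ell(w_{i:j})=c_1,\qquad \sum_{1\le j\le p-1}\ell(w_{1:j})=c_2\qquad\text{for all }w\in\mathbb R^{p-1}. \tag{7}$$

*Empty sums are zero. Moreover:*

*i. If $p\le3$, all these processes are linear and Gaussian.*

*ii. If $p\ge4$, every choice of $\mu$, $V_0$ and continuous $\rho_1,\dots,\rho_{p-2}$ with $\sup|\rho_k|<1$ can be completed to a solution of (7) with $\rho_p>0$. The process is nonlinear as soon as one $\rho_k$ is non-constant.*

*iii. Such a process has the same law as its reversal if and only if each $\rho_k$ is unchanged when its arguments are reversed.*

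At order $p\ge4$ the exceptional family therefore involves a free function of $p-3$ variables. From order five on, it includes processes that are bidirectional although they differ in law from their reversals. We can now give the answer for all noise laws.

**Theorem 7** *Let $q$ be as in A2 and let $p\ge1$. A nonlinear bidirectional process satisfying A1 with noise density $q$ exists if and only if $q$ is log-gamma, or $q$ is log-F, or $q$ is Gaussian and $p\ge4$. Every bidirectional process satisfying A1 and A2, linear or not, is in one of the situations of Table 1.*

Table 1: The situations in which the direction of time can fail to be identifiable. The coefficients $A,B,C,D$ may depend on $w$. The constant $\lambda$ belongs to $q$ as in Definition 2, and $\nu$ is its counterpart for $\tilde q$.

| | $q$ and $\tilde q$ | $f(x,w)$ as a function of the oldest lag $x$ | Orders with a nonlinear example |
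|---|---|---|---|
| I | Gaussian | $A+Bx$ | exactly $p\ge4$ |
| II | log-gamma | $-\lambda^{-1}\log(A+Be^{\nu x})$ | all $p\ge1$ |
| III | log-F | $\lambda^{-1}\log\dfrac{A+Be^{\nu x}}{C+De^{\nu x}}$ | all $p\ge1$ |

For example, Student noise makes the direction identifiable for every $f$ and every order. In Situation I, Theorem 6 lists all the bidirectional processes. In Situations II and III the third column is a necessary condition. Section 5.2 constructs families of every order for these two situations, but we do not claim that they are exhaustive.

The following consequences can be checked directly on a fitted model.

**Corollary 8** *Under A1 and A2, the direction of time is identifiable in each of the following cases.*

*i. For some $w$, the function $f(\cdot,w)$ is non-constant, and it is not strictly monotone or not real-analytic.*

*ii. The noise is not Gaussian, and $f(\cdot,w)$ is affine for every $w$.*

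By (ii), a linear autoregression with non-Gaussian noise satisfying A2 has no backward model, even a nonlinear one. Stationarity is essential here. A linear cause-effect pair with log-gamma noise can have a nonlinear backward model (Zhang & Hyvärinen, 2009).

Call a continuous function *piecewise affine* if at each point it agrees with one of finitely many affine functions. Every ReLU network is of this kind. Within this class, the linear Gaussian processes are the only exceptions at every order.

**Corollary 9** *Assume A1 and A2, and let $f$ be piecewise affine. If the noise is not Gaussian, there is no backward model. If it is Gaussian and $f$ is not affine, there is no backward model with piecewise affine $g$.*

Allowing an unknown sensor distortion adds no new pairs of noise law and order to Theorem 7.

**Corollary 10** *Assume A1 and A2, and suppose that $(h(X_t))$ has a backward model (2) for some $C^1$ diffeomorphism $h$ of $\mathbb R$. Then $q$ is Gaussian, log-gamma or log-F. If $q$ is Gaussian, then $h$ is affine.*

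## 3 LEAST SQUARES-BASED IDENTIFICATION METHOD

With Gaussian noise, the direction can be found without an independence test. One fits a nonparametric regression in each direction and selects the direction with the smaller error. The entropy argument behind such comparisons is standard (Bühlmann et al., 2014; Kpotufe et al., 2014). Theorem 6 adds the exact list of ties.

**Theorem 11** *Assume A1, $\varepsilon_t\sim N(0,\sigma^2)$ with $\sigma>0$, and $EX_0^2<\infty$. Let*

$$\tau^2=E\big(X_0-E[X_0\mid X_{1:p}]\big)^2.$$

*Then $\tau^2\ge\sigma^2$, with equality exactly for the processes of Theorem 6. In particular, the inequality is strict for every nonlinear $f$ of order at most three.*

Outside the family of Theorem 6, any consistent estimates of the two prediction errors thus give a consistent estimate of the direction. Inside it, both directions are exact Gaussian-noise autoregressions, and no check of the model assumptions can prefer one of them.

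## 4 MORE THAN ONE SERIES

Now let $X_t\in\mathbb R^d$. We consider models with non-degenerate Gaussian noise in both directions. In Definition 3, take $\mu\in\mathbb R^d$ and $V_0$ positive definite. Let $\rho_k$ take values in the $d\times d$ matrices of operator norm less than one, and use symmetric square roots. The correlation in Lemma 5 is then the normalized cross-covariance $V^{-1/2}C\tilde V^{-1/2}$.

**Theorem 12** *Let $d\ge2$. A process satisfying A1 with Gaussian noise has a backward model with Gaussian noise if and only if it is a lattice process with $V_p$ and $\tilde V_p$ constant. Nonlinear processes of this kind exist if and only if $p\ge2$.*

The threshold drops because a matrix $\rho$ can vary continuously while $\rho\rho^\top$ and $\rho^\top\rho$ stay fixed, which a scalar cannot do.

## 5 EXAMPLES

We write out one member of the Gaussian family at the critical order, and then construct the processes needed for the other two situations.

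### 5.1 ON SITUATION I IN TABLE 1

Put

$$r(a)=\tfrac12\tanh a,\qquad \delta(a)=1-r(a)^2,\qquad C(a,b)=\sqrt{\delta(a)\delta(b)-\tfrac12}.$$

The root is positive because $\delta>3/4$. Take $\mu=0$, $V_0=1$, $\rho_1=0$, and

$$\rho_2(a)=r(a),\qquad \rho_3(a,b)=\frac{C(a,b)}{\sqrt{\delta(a)\delta(b)}},\qquad \rho_4(a,b,c)=r(b).$$

Both sums in (7) equal $\log2$. The recursion (5) gives

$$m_3(a,b,c)=r(c)\,b+\frac{C(b,c)}{\delta(b)}\big(a-r(b)\,c\big),\qquad \tilde m_3(a,b,c)=m_3(c,b,a),$$

and $V_3(a,b,c)=\tilde V_3(a,b,c)=1/(2\delta(b))$. One more step gives $V_4=\tilde V_4=\tfrac12$ and

$$f(x,a,b,c)=m_3(a,b,c)+r(b)\big(x-m_3(c,b,a)\big).$$

With this real-analytic $f$ and $N(0,\frac12)$ noise, (1) has a stationary solution with the same law as its reversal. The process is not Gaussian, since the correlation of $X_{t-1}$ and $X_{t+1}$ given $X_t$ is $\frac12\tanh X_t$.

Continuity of $f$ is needed for the threshold to be four. The construction in Lemma 5(i) also works for measurable $\rho_k$. Taking $\mu=\rho_1=0$ and $\rho_2=\frac12\operatorname{sgn}$ gives the bidirectional threshold model $X_t=\frac12\operatorname{sgn}(X_{t-1})X_{t-2}+\varepsilon_t$.

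### 5.2 ON SITUATIONS II AND III IN TABLE 1

We use densities with gamma or beta-prime conditionals, of the kind studied by Arnold et al. (1999). A shift of the noise can be absorbed into $f$, so let $q$ be exactly as displayed in Definition 2.

Put $\xi_i=e^{\lambda x_i}$. Let $Q(\xi_0,\dots,\xi_p)$ be a polynomial of degree one in each variable, with all $2^{p+1}$ coefficients positive, that is invariant under cyclic shifts of the variables. Let $F(z)=e^{-z}$ in Situation II and $F(z)=z^{-\gamma}$ in Situation III, and set

$$\pi_{p+1}(x_{0:p})\propto F\big(Q(\xi_0,\dots,\xi_p)\big)\prod_{i=0}^p\xi_i^{\alpha}.$$

This is integrable because $Q\ge c\prod_i(1+\xi_i)$ for some $c>0$. By cyclic invariance, its first $p$ and last $p$ coordinates have the same law. It therefore defines a stationary Markov process of order $p$.

Write $Q=Q_0+Q_1\xi_p$. The conditional density of $x_p$ is $q(x_p-f)$, where $f=-\lambda^{-1}\log Q_1$ in Situation II and $f=\lambda^{-1}\log(Q_0/Q_1)$ in Situation III. The same computation applies to $x_0$, so (4) holds. For $Q=1+\prod_{i=0}^p(1+\xi_i)$ we obtain, respectively,

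$$f=-\frac1\lambda\sum_{i=0}^{p-1}\log(1+e^{\lambda x_i}),\qquad f=\frac1\lambda\log\Big(1+\prod_{i=0}^{p-1}\frac1{1+e^{\lambda x_i}}\Big). \tag{8}$$

Both functions are nonlinear and depend on $x_0$.

## 6 CONCLUSION

We have determined the noise laws and orders for which a nonlinear autoregression can hide the direction of time. Log-gamma and log-F noise allow this at every order, Gaussian noise allows it from order four on, and no other density satisfying A2 allows it. The Gaussian exceptions are described by state-dependent partial autocorrelations subject to two equations, and they are the cases in which forward and backward least squares tie. For vector-valued series they begin at order two. A parameterization of all exceptions in Situations II and III remains open, as do non-Gaussian vector noise and noise laws outside A2.

## APPENDIX: PROOFS

**Proof of Lemma 1:** Define

$$\pi_k(x_{1:k})=E\prod_{j=1}^k q\big(x_j-f(x_{j-p:j-1})\big),$$

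where $x_i$ stands for the random variable $X_i$ when $i\le0$. By (1) this is a density of $X_{1:k}$. It is positive and bounded, and it is continuous by bounded convergence. Integrating over the last variable removes the last factor. Integrating over $x_1$ removes the first factor and replaces $x_1$ by $X_1$ in the others, which by stationarity gives $\pi_{k-1}(x_{2:k})$. This proves (3).

The factors with $j>p$ are not random. This gives the first equality in (4), and shows that for all $k\ge p$

$$\frac{\pi_{k+1}(x_{0:k})}{\pi_k(x_{1:k})}=\frac{\pi_{p+1}(x_{0:p})}{\pi_p(x_{1:p})}=:\beta(x_0\mid x_{1:p}).$$

Hence $\beta(\cdot\mid X_{1:p})$ is the conditional density of $X_0$ given the whole future, and (4) implies (2).

Conversely, (2) implies that $\beta(\cdot\mid z)$ is a translate of the law of $\tilde\varepsilon_0$ for almost every $z$. By (3) and Scheffé's lemma, $z\mapsto\beta(\cdot\mid z)$ is continuous in $L^1$. Its median $g(z)$ is unique by positivity, and is therefore continuous. The function $\beta(u+g(z)\mid z)$ is jointly continuous, and it is a density of the same law for almost every $z$. So it equals one function $\tilde q(u)$ for all $z$, which is (4).

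With coordinatewise medians, the same proof applies in $\mathbb R^d$. ∎

**Proof of Lemma 4:** Put $\eta=\log q$, $\zeta=\log\tilde q$, $u=y-f(x)$ and $v=x-g(y)$. Then

$$\eta(u)-\zeta(v)=\log b(y)-\log a(x). \tag{9}$$

If $g$ were constant, two different translates of $q$ would be proportional, hence equal, and $q$ would be periodic. So $g$ is non-constant.

*Step 1: smoothness.* For $\phi\in C_c^\infty(\mathbb R)$, the function $Z_\phi(t)=\int\phi(x)\zeta(x-t)\,dx$ is smooth. By (9),

$$Z_\phi(g(y))+\log b(y)\int\phi=\int\phi(x)\big[\eta(y-f(x))+\log a(x)\big]dx,$$

and the right side is $C^3$ in $y$. For each $t$ there is a $\phi$ with $\int\phi=0$ and $Z_\phi'(t)\ne0$. Otherwise $\zeta''=0$ as a distribution, and an affine function is not a log-density. The inverse function theorem and the continuity of $g$ now give $g\in C^3$. Taking $\int\phi=1$ gives $b\in C^3$.

By (9), $y\mapsto\zeta(x-g(y))$ is then $C^3$ for every $x$. Fix $y_0$ with $g'(y_0)\neq0$. It follows that $\zeta$ is $C^3$ near $x-g(y_0)$ for every $x$, so $\zeta\in C^3$. The hypotheses are now symmetric in the two models, and so $f,a\in C^3$ as well. Applying $\partial_x\partial_y$ to (9) gives

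$$\eta''(u)f'(x)=\zeta''(v)g'(y). \tag{10}$$

*Step 2: separation of variables.* Fix $u_0$ with $\eta''(u_0)\ne0$. We claim that some point of the curve $y=u_0+f(x)$ satisfies

$$f'(x)\ne0\quad\text{and}\quad f'(x)g'(y)\ne1. \tag{11}$$

If not, the continuous function $f'(x)g'(u_0+f(x))$ takes only the values 0 and 1, and it takes the value 1 somewhere. So it is identically 1, and $v$ equals a constant $v_0$ along the curve. Then (10) gives $\eta''(u_0)f'(x)^2=\zeta''(v_0)$, so $f'$ is constant. Differentiating (9) in $x$ and evaluating on the curve shows that $(\log a)'=\eta'(u_0)f'+\zeta'(v_0)$ is constant. This contradicts the integrability of $a$.

Near a point satisfying (11), all four factors in (10) are nonzero. Also $(u,v)$ are $C^3$ local coordinates there, since their Jacobian is $f'g'-1$. With $\theta=\log|\eta''|$ and $\omega=\log|\zeta''|$, equation (10) becomes

$$\theta(u)-\omega(v)=\log|g'(y)|-\log|f'(x)|. \tag{12}$$

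The right side is $C^2$ in $(u,v)$, so $\theta$ and $\omega$ are locally $C^2$. Equation (12) has the same form as (9). Applying $\partial_x\partial_y$ again and dividing by (10), we get

$$\theta''(u)/\eta''(u)=\omega''(v)/\zeta''(v). \tag{13}$$

Since $u$ and $v$ vary independently, both sides are locally constant.

*Step 3: the noise.* Let $I$ be a component of the non-empty open set $\{\eta''\ne0\}$. By Step 2, $\theta''=\kappa\eta''$ on $I$ for a constant $\kappa$, so $\theta'=\kappa\eta'+c$. Thus $\theta$ stays bounded near any finite endpoint of $I$, and $\eta''$ cannot vanish there. Hence $I=\mathbb R$, and integrability forces $\eta''<0$. The function $\psi=\eta'$ satisfies $\psi''=(\kappa\psi+c)\psi'$, that is,

$$\psi'=\tfrac\kappa2\psi^2+c\psi+c'.$$

There are three cases.

- If $\kappa=c=0$, then $q$ is Gaussian.
- If $\kappa=0$ and $c=\lambda\ne0$, then $\psi$ is affine in $e^{\lambda u}$. Concavity and integrability make $q$ log-gamma.
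- If $\kappa\ne0$, a non-constant solution on all of $\mathbb R$ must lie between two distinct real roots of the quadratic, since every other non-constant solution blows up in one direction. So $\psi$ is a decreasing logistic curve. Its limits have opposite signs by integrability, and $q$ is log-F.

By symmetry the same analysis applies to $\tilde q$, and by (13) the constant $\kappa$ is the same.

*Step 4: the function.* Setting $y=y_0$ in (10) shows that $f'$ never vanishes, and by symmetry neither does $g'$. Differentiating (9) in $y$ gives

$$\eta'(y_0-f(x))=(\log b)'(y_0)-g'(y_0)\,\zeta'(x-g(y_0)). \tag{14}$$

Since $\eta'$ and $\zeta'$ are analytic and $\eta''\ne0$, $f$ is analytic.

If $\kappa\ne0$, both densities are log-F. The two sides of (14) are then non-constant fractional linear functions of $e^{\lambda f(x)}$ and of $e^{\nu x}$, respectively. This gives Situation III.

If $\kappa=0$, then $\theta$ and $\omega$ are affine with slopes $\lambda$ and $\nu$, where slope zero means Gaussian. Equation (12) holds on the whole plane and separates into

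$$e^{-\lambda f(x)}f'(x)=Ke^{\nu x},\qquad e^{-\nu g(y)}g'(y)=K'e^{\lambda y},$$

with $K,K'\ne0$. If $\lambda\ne0=\nu$, the positive function $e^{-\lambda f}$ would be affine and non-constant, which is impossible. The second equation excludes $\nu\ne0=\lambda$ in the same way. Integrating the first equation gives Situation I if $\lambda=\nu=0$, and Situation II otherwise. ∎

**Proof of Lemma 5:** We work in any dimension $d$.

(i) Since $\|\rho_k\|<1$, induction shows that all $V_k$ and $\tilde V_k$ are positive definite. Define $\pi_1,\dots,\pi_{p+1}$ by the first line of (6). The second line holds for $k=0$. Suppose it holds for $k-1$.

Let $G_w(x,y)$ be the Gaussian density with means $\tilde m,m$, variances $\tilde V,V$ and $\operatorname{Cov}(y,x)=C$, in the notation of (5). Then (5) lists its two conditional laws. Factoring $G_w$ in both orders gives

$$\begin{aligned}\pi_{k+1}(x,w,y)&=\pi_{k-1}(w)\,N(x;\tilde m,\tilde V)\,N(y;m_k,V_k)=\pi_{k-1}(w)\,G_w(x,y)\\&=\pi_{k-1}(w)\,N(y;m,V)\,N(x;\tilde m_k,\tilde V_k)=\pi_k(w,y)\,N(x;\tilde m_k,\tilde V_k).\end{aligned}$$

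This proves (6) and the stated meaning of $\rho_k$. The first $p$ and the last $p$ coordinates of $\pi_{p+1}$ both have density $\pi_p$. So $\pi_{p+1}$ determines a unique stationary Markov process of order $p$.

(ii) If $V_p$ and $\tilde V_p$ are constant, then (6) with $k=p$ gives (1) and (4), and hence (2).

For the converse we use the following variant of the characterizations of Bhattacharyya (1943); see also Arnold et al. (1999). *If all conditionals of $x$ given $y$ and of $y$ given $x$ under a positive density are Gaussian, with covariances bounded below by a fixed positive definite matrix, then the density is Gaussian.*

To see this, let $L$ be the log-density. It has degree at most two in $x$ for each $y$. Interpolation gives $L(x,y)=\sum_iL(x_i,y)P_i(x)$ for finitely many fixed points $x_i$ and polynomials $P_i$. Each $L(x_i,\cdot)$ is a polynomial, so $L$ is a polynomial. Its Hessians in $x$ and in $y$ are the negative conditional precisions. They are bounded polynomials, hence constant. Thus $L$ has total degree at most two, and integrability makes the density a non-degenerate Gaussian.

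Let $\Sigma$ and $\tilde\Sigma$ be the two noise covariances. Say that *level $k$ holds* if (6) is true at index $k$ for some functions with $V_k\succeq\Sigma$ and $\tilde V_k\succeq\tilde\Sigma$. Level $p$ holds by Lemma 1.

Suppose that level $k\ge1$ holds, and fix $w$. By (3), $\pi_{k+1}(x,w,y)/\pi_{k-1}(w)$ is a probability density in $(x,y)$, and by the fact just proved it is Gaussian. By (3) again, its marginals are

$$\pi_k(x,w)/\pi_{k-1}(w)\quad\text{and}\quad\pi_k(w,y)/\pi_{k-1}(w).$$

They are Gaussian, and their covariances dominate the conditional ones. So level $k-1$ holds.

Let $\rho_k(w)$ be the normalized cross-covariance of this joint Gaussian. It has norm less than one. It is continuous in $w$, because the coefficients of the quadratic log-density are. The Gaussian conditioning formulas are exactly (5). At level 0 both lines of (6) describe $\pi_1$, so $m_0=\tilde m_0$ and $V_0=\tilde V_0$. The process is therefore a lattice process, with $V_p=\Sigma$ and $\tilde V_p=\tilde\Sigma$.

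If all $\rho_k$ are constant, (5) shows that $m_p$ is affine. Conversely, let $f$ be affine. The blocks $Z_n=X_{np+1:np+p}$ satisfy $Z_n=MZ_{n-1}+W_n$, where $W_n$ is Gaussian with covariance $S\succ0$ and independent of the past. For every $n$, the characteristic function of the stationary law has modulus at most

$$\exp\Big(-\tfrac12\sum_{j<n}t^\top M^jS(M^j)^\top t\Big).$$

It is nonzero near $t=0$, so $M^n\to0$. The stationary law is then a limit of Gaussian laws, and the process is Gaussian. Its conditional correlations $\rho_k$ are therefore constant. ∎

**Proof of Theorem 6:** Suppose the process is bidirectional. Choose $w$ with $f(\cdot,w)$ non-constant, and apply Lemma 4 to (4); the required integrability follows from (3). This shows that $\tilde q$ is Gaussian. By Lemma 5(ii), the processes in question are therefore the lattice processes with constant $V_p$ and $\tilde V_p$ for which $m_p$ depends on its first argument. By (5), the last condition means $\rho_p\not\equiv0$.

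For $p=1$ both variances are constant and (7) is empty. Let $p\ge2$. For $w\in\mathbb R^{p-1}$ and $z\in\mathbb R^{p-2}$ put

$$P(w)=\sum_{j=1}^{p-1}\ell(w_{1:j}),\qquad S(w)=\sum_{i=1}^{p-1}\ell(w_{i:p-1}),\qquad T(z)=\sum_{i\le j}\ell(z_{i:j}).$$

In one dimension, (5) reads $V_k(x,w)=V_{k-1}(w)(1-\rho_k(w)^2)$ and $\tilde V_k(w,y)=\tilde V_{k-1}(w)(1-\rho_k(w)^2)$. Iterating,

$$V_p(x,w)=V_0(1-\rho_1^2)e^{-S(w)},\qquad \tilde V_p(w,y)=V_0(1-\rho_1^2)e^{-P(w)}.$$

Summing $\ell$ over all contiguous blocks of $w$ in two ways gives

$$P(w)+T(w_{2:p-1})=S(w)+T(w_{1:p-2}). \tag{15}$$

If (7) holds, then $T$ and $P$ are constant, and so is $S$ by (15). Conversely, suppose $P$ and $S$ are constant. They agree when all entries of $w$ are equal, so they are the same constant. Then $T(w_{2:p-1})=T(w_{1:p-2})$ for all $w$. Any vector in $\mathbb R^{p-2}$ can be turned into any other by shifting in one entry at a time, so $T$ is constant. This proves the characterization.

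(i) For $p=2$, (7) makes $\rho_2^2$ constant. For $p=3$, the first equation makes $\rho_2^2$ constant, and the second then makes $\rho_3^2$ constant. By continuity all $\rho_k$ are constant, so the process is linear and Gaussian.

(ii) The first equation of (7) contains $\rho_{p-1}$ only in the term $\ell(w_{1:p-2})$. Its other terms are prescribed, bounded and continuous. For large $c_1$, solving for this term gives a positive, bounded, continuous function, and we set $\rho_{p-1}=\sqrt{1-e^{-\ell}}$. For large $c_2$, the second equation defines $\rho_p>0$ in the same way. Nonlinearity follows from Lemma 5(ii).

(iii) The reversed process is also a lattice process, by Lemma 5(ii). Its conditional correlations are the $\rho_k$ with reversed arguments. The claim follows because the law and the parameters determine each other. ∎

**Proof of Theorem 7:** For a bidirectional process, apply Lemma 4 to (4) at each $w$ for which $f(\cdot,w)$ is non-constant. By A1 there is such a $w$, and constant functions also have the listed forms. This gives the noise families and the forms of $f$ in Table 1.

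For Gaussian $q$, Theorem 6 shows that nonlinear examples exist exactly when $p\ge4$. Any noise mean and variance can be obtained by rescaling the process and shifting $f$. For log-gamma and log-F densities, (8) gives an example of every order. ∎

**Proof of Corollary 8:** Part (i) follows from Lemmas 1 and 4. For (ii), suppose the process is bidirectional. It is then in Situation II or III.

In Situation III, fix $w$ such that $f(\cdot,w)$ has slope $c\ne0$. Each of $|\eta''|$ and $|\zeta''|$ has a unique maximum point. Comparing the maximizers in $x$ of the absolute values of the two sides of (10) gives $g(w,y)=y/c+\text{const}$. Thus $f'g'\equiv1$, which contradicts (11).

In Situation II, $f(\cdot,w)$ is affine only if $A=0$ or $B=0$, so its slope is $-\nu/\lambda$ or $0$. The slope is continuous in $w$ and not always zero, so $A\equiv0$. Absorb the shifts of the noises into $f$ and $g$. Let $\alpha,\tilde\alpha$ be the shape parameters of $q,\tilde q$, and put $s=e^{\nu x}$ and $t=e^{\lambda y}$.

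For fixed $w$, the first factorization in (4) is a function of $x$ times $t^\alpha e^{-Bst}$. The second factorization at $y=0$ identifies that function, and we get

$$\pi_{p+1}(x,w,y)\propto s^{\tilde\alpha}t^{\alpha}\exp(-Ds-Bst)$$

for some real $D=D(w)$. Integrating over $y$ leaves a multiple of $s^{\tilde\alpha-\alpha}e^{-Ds}$, so $D>0$ and $\tilde\alpha>\alpha$. Integrating over $x$ leaves a multiple of $t^\alpha(D+Bt)^{-\tilde\alpha}$. Hence there are a fixed log-F density $q_F$ and a fixed log-gamma density $q_G$ such that, for $k=p-1$,

$$\pi_{k+1}(z,y)=\pi_k(z)\,q_F(y-f_k(z)),\qquad \pi_{k+1}(x,z)=\pi_k(z)\,q_G(x-g_k(z)). \tag{16}$$

The functions $f_k,g_k$ are continuous, by the median argument of Lemma 1.

Suppose (16) holds for some $k\ge1$. The two densities belong to different families. Lemma 4, applied in each direction, shows that $f_k$ does not depend on its first argument and $g_k$ does not depend on its last. Integrating over these arguments with (3) gives (16) for $k-1$. At $k=0$ we find that $\pi_1$ is both log-F and log-gamma, a contradiction. ∎

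**Proof of Corollary 9:** A piecewise affine analytic function of one variable is affine. The non-Gaussian case therefore follows from the two parts of Corollary 8.

In the Gaussian case, suppose there is a backward model with piecewise affine $g$. By Theorem 6 the process is a lattice process, and the following holds for $k=p$: $V_k$ and $\tilde V_k$ are the same constant, and $m_k,\tilde m_k$ are piecewise affine.

Assume this for some $k\geq1$. By (5), $V_{k-1}=\tilde V_{k-1}$, so the slope of $m_k(\cdot,w)$ is $\rho_k(w)$. This slope is continuous and takes finitely many values, so it is constant. Then $V_{k-1}$ is constant too. Moreover,

$$m_k(0,w)=m_{k-1}(w)-\rho_k\tilde m_{k-1}(w),\qquad \tilde m_k(w,0)=\tilde m_{k-1}(w)-\rho_km_{k-1}(w).$$

Since $|\rho_k|<1$, solving these equations shows that $m_{k-1}$ and $\tilde m_{k-1}$ are piecewise affine. By induction all $\rho_k$ are constant, so $f$ is affine. ∎

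**Proof of Corollary 10:** Apply the proof of Lemma 1 to the conditional density of $h(X_0)$. This gives (4) with the last factor replaced by $\tilde q(h(x)-g(w,y))\,|h'(x)|$. After the substitution $x'=h(x)$, Lemma 4 gives the first claim. It also shows that $\tilde q$ is Gaussian if $q$ is.

In that case, run the descent in the proof of Lemma 5(ii) with $h(x)$ as the coordinate for the oldest value of each window. At level $k$, the pair $(h(X_0),X_k)$ is Gaussian given $X_{1:k-1}$, and its two marginals supply level $k-1$. At level 0, both $X_0$ and $h(X_0)$ are Gaussian. A monotone map between two Gaussian laws matches their quantiles, so it is affine. ∎

**Proof of Theorem 11:** The densities $\pi_k$ are bounded and have finite second moments, so their differential entropies $H$ are finite. By stationarity,

$$H(X_0\mid X_{1:p})=H(X_{0:p})-H(X_{0:p-1})=H(\varepsilon_0).$$

With $\beta$ as in the proof of Lemma 1, it follows that

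$$E\,\mathrm{KL}\Big(\beta(\cdot\mid X_{1:p})\,\Big\|\,N\big(\cdot\,;E[X_0\mid X_{1:p}],\tau^2\big)\Big)=\tfrac12\log\frac{\tau^2}{\sigma^2}.$$

Hence $\tau^2\ge\sigma^2$. Equality holds if and only if the backward conditional law is Gaussian with constant variance, that is, if and only if (2) holds with Gaussian noise. By Lemma 5(ii) and Theorem 6, these are the stated processes. ∎

**Proof of Theorem 12:** The equivalence is Lemma 5(ii), which was proved for all $d$. If $p=1$, the only correlation parameter is the constant $\rho_1$, so $f$ is affine.

If $p\ge2$, let $U$ be a non-constant continuous map from $\mathbb R^d$ to the orthogonal matrices. Such a map exists because $d\ge2$. Take $\mu=0$, $V_0=I$, $\rho_1=\dots=\rho_{p-1}=0$ and $\rho_p(w)=\frac12U(w_1)$. Then (5) gives $V_p=\tilde V_p=\frac34I$ and $f(x,w)=\frac12U(w_1)x$, which is not affine. ∎
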